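# A Short Proof of the Utility Guarantee for Differentially Private Stochastic Gradient Push with Compressed Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the utility bound $\mathcal O\big(\sqrt{d\log(1/\delta)}/(\sqrt nJ\epsilon)\big)$ of Zhu et al. for DP-CSGP, a private learning method with compressed communication over directed graphs. We treat the compression error and the noisy gradient as a single perturbation of exact push-sum, which reduces the consensus analysis to one scalar inequality. The proof covers the original parameters under weaker conditions on the compressor and the sample size. We also prove the privacy guarantee directly. That guarantee needs a qualification: with the original number of iterations, its calibration constant cannot be absolute. A longer run gives the same utility bound with an absolute constant.

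## I. Introduction

Decentralized learning trains one model on data that remain spread over $n$ nodes. Node $i$ holds $J$ samples with possibly non-convex losses $f_i(x;j)$, and the common goal is

$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\frac1J\sum_{j=1}^J f_i(x;j). \tag{1}
$$

Zhu et al. [1] study Problem (1) when links are directed, bandwidth is limited, and each node requires $(\epsilon,\delta)$-differential privacy (DP). Their method, DP-CSGP, adds compression and Gaussian noise to stochastic gradient push [2], [3]. Their main result [1, Theorem 1] says that mild compression does not change the order of the utility bound.

Most of their proof is a bound on the consensus error, obtained in three stages. They derive two coupled recursions for squared errors, solve them by induction, and then expand the push-sum quotient at each node into five sums that are estimated in turn. We replace all three stages with one short argument. Our contributions are the following.

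- **One inequality for the consensus error.** A single number $p$ bounds the perturbation of push-sum over the whole run. One geometric series bounds both the compression error and the consensus error in terms of $p$. It also gives $p\le\frac23p+\mathcal O(\eta)$, where $\eta$ is the step size.
- **The utility bound under weaker hypotheses.** We recover the bound of [1] with the same step size, number of iterations and noise. We allow more compression, and the required sample size grows as $n^{3/2}$ instead of $n^{5/2}$.
- **A precise privacy guarantee.** The noise in [1] involves an unspecified constant $c_2$. With the original parameters, we prove the privacy claim for a $c_2$ depending only on $(d,\epsilon,\delta)$, and we show that it is false for every absolute $c_2$. With more iterations, $c_2=12$ suffices whenever $\epsilon\le2\log(1/\delta)$.

## II. Related Works

### A. Communication-compressed decentralized learning

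Koloskova et al. [4] compress the difference between a model and its public copy. Taheri et al. [5] combine this with push-sum. Their Algorithm 2 is DP-CSGP without privacy noise, and the consensus analysis in [1] follows the same route as theirs. Toghani and Uribe [6] add a consensus step size to allow arbitrary compression, again working with two coupled error sequences. They already use unsquared norms for the pure consensus problem, and they bound the consensus error of all nodes together, as we do.

Viewing compression as a perturbation of the mixing step is common to these works. Closing a feedback loop by taking a maximum over a finite horizon is the classical small-gain argument, used in decentralized optimization by Nedić, Olshevsky and Shi [7]. Our simplification is to apply it to the total perturbation in root-mean-square norm, so that one estimate serves both errors. The descent step is the standard one; see [8].

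### B. Differentially private decentralized learning

The privacy claim in [1] is justified by reference to the moments accountant of Abadi et al. [9], whose composition argument we also use. Closed-form moment bounds for one subsampled Gaussian step are known for sufficiently large noise [10], [11]. The parameters of [1] give small noise, so we derive a bound valid at every noise level. It combines a convexity reduction in the spirit of [11] with Nelson's inequality [12].

The two effects behind our counterexample are known. Privacy loss under subsampling grows exponentially in the inverse noise variance [13], and noise proportional to $1/\epsilon$ is insufficient for large $\epsilon$ [14]. Running single-sample private SGD for order $J^2$ steps goes back to [15].

## III. Algorithm Development

We recall the setting and algorithm of [1]. Model vectors are rows, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm.

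**Network Model.** The nodes form a directed graph with a self-loop at each node. The mixing matrix $A=[a_{ij}]$ is non-negative, with $a_{ij}>0$ exactly when $j$ sends to $i$.

**Assumption 1 (Graph Connectivity).** Every node can reach every other by a directed path.

**Assumption 2 (Mixing Matrix).** $\mathbf 1^\top A=\mathbf 1^\top$.

The following standard consequence of the Perron–Frobenius theorem defines the network constants; see [16].

**Proposition 1.** Under Assumptions 1 and 2, there are a probability vector $\phi$ and constants $C,\beta>0$ and $\lambda\in(0,1)$ with

$$
\|A^k-\phi\mathbf 1^\top\|_2\le C\lambda^k\quad(k\ge0),\qquad \min_i\,[A^k\mathbf 1]_i\ge\beta\quad(k\ge1).
$$

Any constants that are valid for the Frobenius norm are also valid here.

**Definition 1 ($(\epsilon,\delta)$-DP).** An output $\mathcal M$ is $(\epsilon,\delta)$-DP for node $i$ if

$$
\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta
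$$

for every event $S$ and all datasets $D,D'$ that differ by replacing one sample of node $i$. We take the output to be all messages and iterates of all nodes.

**The algorithm.** Node $i$ keeps a model $x_i^t$, a public copy $\hat x_i^t$ and a scalar weight $y_i^t$. In round $t$ it sends $y_i^t$ and the compressed difference $Q(x_i^t-\hat x_i^t)$. Stack the vectors of the nodes into $n\times d$ matrices, denoted by capital letters, and let $Q$ act on each row. For $t=1,\dots,T$, DP-CSGP performs

$$
\begin{aligned}
\hat X^{t+1}&=\hat X^t+Q(X^t-\hat X^t),\\
W^{t+1}&=X^t+(A-I)\hat X^{t+1},\\
y^{t+1}&=Ay^t,\qquad z_i^{t+1}=w_i^{t+1}/y_i^{t+1},\\
X^{t+1}&=W^{t+1}-\eta V^t,\qquad v_i^t=\nabla f_i(z_i^{t+1};\xi_i^{t+1})+N_i^{t+1}.
\end{aligned}\tag{2}
$$

Here $N_i^{t+1}\sim\mathcal N(0,\sigma^2I_d)$. The sample indices $\xi_i^{t+1}$, the noise vectors and the compressor seeds of each round are drawn independently.

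**Assumption 3 (Initialization).** $X^1=\hat X^1=0$ and $y^1=\mathbf 1$.

**Assumption 4 (Compression Operator).** For some $\omega\in[0,1)$ and every $x$, $\mathbb E\|Q(x)-x\|^2\le\omega^2\|x\|^2$.

## IV. Theoretical Analysis

The conditions on the losses are also those of [1].

**Assumption 5 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 6 (Unbiased Gradient).** Sample indices are uniform on $\{1,\dots,J\}$, so $\mathbb E\nabla f_i(x;\xi_i)=\nabla f_i(x)$.

**Assumption 7 (Bounded Gradient).** For some $G>0$ and all $i,j,x$, $\|\nabla f_i(x;j)\|\le G$.

We write $\bar x^t=\frac1n\mathbf 1^\top X^t$ and $\|Y\|_{L^s}=(\mathbb E\|Y\|^s)^{1/s}$, and we set

$$
\gamma=\|A-I\|_2,\qquad \kappa=1+\frac{2C}{1-\lambda},\qquad M^2=G^2+d\sigma^2,\qquad \Delta=f(0)-\inf f .
$$

As in [1], $\Delta$ is taken to be finite. Throughout, $\epsilon>0$ and $0<\delta<1$. We begin with privacy, which plays no part in the proof of the utility bound.

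**Proposition 2 (Privacy Guarantee).** DP-CSGP is $(\epsilon,\delta)$-DP for each node if some real $k\ge1$ satisfies

$$
\frac{4T}{J^2}\left(e^{4kG^2/\sigma^2}-1\right)+\frac{\log(1/\delta)}k\le\epsilon. \tag{3}
$$

*Proof.* Let $Z$ be a standard Gaussian vector, and define $(U_\rho h)(x)=\mathbb E\,h(\rho x+\sqrt{1-\rho^2}\,Z)$. Nelson's hypercontractive inequality [12] states that, for $k\ge1$ and every square-integrable $h$,

$$
\|(U_{1/\sqrt k}\,h)(Z)\|_{L^{k+1}}\le\|h(Z)\|_{L^2}.
$$

The functions $\psi_u(x)=e^{\langle u,x\rangle-\|u\|^2/2}$ satisfy $U_\rho\psi_u=\psi_{\rho u}$, and $\psi_u(Z)$ has mean $1$ and variance $e^{\|u\|^2}-1$. Put $\alpha=4(e^{4kG^2/\sigma^2}-1)/J^2$. For $\|u\|,\|u'\|\le2G/\sigma$, it follows that

$$
\Big\|1+\frac{\psi_u(Z)-\psi_{u'}(Z)}J\Big\|_{L^{k+1}}^2
\le1+\frac{\|\psi_{\sqrt ku}(Z)-\psi_{\sqrt ku'}(Z)\|_{L^2}^2}{J^2}\le1+\alpha. \tag{4}
$$

Fix a node $i$ and datasets $D,D'$ as in Definition 1. Condition on the compressor seeds and on the indices and noise of the other nodes, whose law does not depend on the data. The output is then the same function of $(v_i^1,\dots,v_i^T)$ under both datasets, and $z_i^{t+1}$ is determined by $v_i^1,\dots,v_i^{t-1}$.

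Let $\varphi_c$ be the density of $\mathcal N(c,\sigma^2I_d)$. Given the past, the densities of $v_i^t$ under $D'$ and $D$ have the respective forms

$$
\nu=\frac1J\sum_{j=1}^J\varphi_{g_j},\qquad \mu=\nu+\frac{\varphi_a-\varphi_b}J,
$$

where $a,b,g_j$ have norm at most $G$. Jensen's inequality with weights $\varphi_{g_j}/(J\nu)$ gives

$$
\int\Big(\frac\mu\nu\Big)^{k+1}\nu
\le\frac1J\sum_{j=1}^J\int\Big|1+\frac{\varphi_a-\varphi_b}{J\varphi_{g_j}}\Big|^{k+1}\varphi_{g_j}
\le(1+\alpha)^{(k+1)/2}\le e^{k\alpha}.
$$

The middle step is (4) with $u=(a-g_j)/\sigma$ and $u'=(b-g_j)/\sigma$.

The likelihood ratio $\Lambda$ of the whole sequence is the product of the $T$ ratios $\mu/\nu$. Integrating from the last round backwards, under $D$, gives $\mathbb E\Lambda^k\le e^{kT\alpha}\le\delta e^{k\epsilon}$ by (3). By Markov's inequality, $\Lambda\le e^\epsilon$ outside an event of probability at most $\delta$. This proves the DP inequality conditionally, and averaging removes the conditioning. ∎

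The next lemma contains everything we need about the network and the compressor. It is proved in the Appendix.

**Lemma 1 (Consensus Error).** If $\omega(1+\gamma\kappa)\le2/3$, then for $1\le t\le T$,

$$
\frac1n\sum_{i=1}^n\mathbb E\|z_i^{t+1}-\bar x^t\|^2\le\Big(\frac{3\kappa\eta M}\beta\Big)^2 .
$$

**Theorem 1 (Utility Guarantee).** Let Assumptions 1–7 hold, let $c_2>0$, and suppose that

$$
J\ge\frac{c_2\sqrt{d\log(1/\delta)}\;n^{3/2}}\epsilon,\qquad \omega(1+\gamma\kappa)\le\frac23. \tag{5}
$$

Choose an integer $T$, a step size and a noise variance according to

$$
T\ge T_0:=\frac{J^2\epsilon^2}{c_2^2d\log(1/\delta)},\qquad
\eta=\frac{T_0/T}{\sqrt{T_0/n}+L},\qquad
\sigma^2=\frac{Tc_2^2G^2\log(1/\delta)}{J^2\epsilon^2}. \tag{6}
$$

Then

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x^t)\|^2
\le\Big[2(1+L)\Delta+2LG^2+\frac{18\kappa^2L^2G^2}{\beta^2}\Big]\frac{c_2\sqrt{d\log(1/\delta)}}{\sqrt nJ\epsilon}. \tag{7}
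$$

Moreover, the algorithm is $(\epsilon,\delta)$-DP for each node in either of the following cases:

- (a) $c_2^2\ge 8\epsilon e^{4k_0d}/(d\log(1/\delta))$, where $k_0=\max\{1,\,2\log(1/\delta)/\epsilon\}$.
- (b) $c_2\ge12$ and $\epsilon\le\min\{16T/J^2,\ c_2^2\log(1/\delta)/64\}$.

*Proof.* Since $\mathbf 1^\top(A-I)=0$, the average evolves by $\bar x^{t+1}=\bar x^t-\frac\eta n\sum_iv_i^t$. Let $\mathbb E_t$ denote expectation over the indices and noise of round $t$, given everything drawn earlier. Put

$$
g=\nabla f(\bar x^t),\qquad h=\frac1n\sum_{i=1}^n\nabla f_i(z_i^{t+1}).
$$

The $v_i^t$ are conditionally independent with second moments at most $M^2$. Their average therefore has mean $h$ and variance at most $M^2/n$. Smoothness and $\eta L\le1$ give

$$
\begin{aligned}
\mathbb E_tf(\bar x^{t+1})-f(\bar x^t)
&\le-\eta\langle g,h\rangle+\frac\eta2\|h\|^2+\frac{L\eta^2M^2}{2n}\\
&=-\frac\eta2\|g\|^2+\frac\eta2\|g-h\|^2+\frac{L\eta^2M^2}{2n}.
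\end{aligned}
$$

We have $\|g-h\|^2\le\frac{L^2}n\sum_i\|z_i^{t+1}-\bar x^t\|^2$. Taking expectations, applying Lemma 1 and summing over $t$, we obtain

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x^t)\|^2\le\frac{2\Delta}{\eta T}+\frac{L\eta M^2}n+\frac{9\kappa^2L^2\eta^2M^2}{\beta^2}. \tag{8}
$$

Let $m=T/T_0\ge1$. By (6), $d\sigma^2=mG^2$, so $M^2\le2mG^2$. Also $\eta\le\sqrt{n/T_0}/m$. Hence the right side of (8) is at most

$$
\frac{2\Delta+2LG^2}{\sqrt{nT_0}}+\frac{2L\Delta}{T_0}+\frac{18\kappa^2L^2G^2}{\beta^2}\cdot\frac n{T_0}.
$$

The condition on $J$ says that $T_0\ge n^3$, so $1/T_0\le n/T_0\le1/\sqrt{nT_0}$. This proves (7).

For privacy, we check that each term on the left of (3) is at most $\epsilon/2$.

In case (a), take $k=k_0$, which bounds the second term. Since $m(e^{x/m}-1)\le e^x$ for $x\ge0$, the first term is at most $4T_0e^{4k_0d}/J^2\le\epsilon/2$.

In case (b), take $k=c_2^2\log(1/\delta)/(64\epsilon)\ge1$. The second term is $64\epsilon/c_2^2\le\epsilon/2$. The exponent in the first term is $x=J^2\epsilon/(16T)\le1$, so $e^x-1\le2x$ bounds that term by $\epsilon/2$. ∎

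**Remark 1 (The original statement).** With $T=T_0$, the parameters (6) are exactly those of [1, Theorem 1]. That theorem assumes the bound on $J$ with $n^{5/2}$ in place of $n^{3/2}$, together with

$$
\omega\le\big[10(1+\gamma^2)(1+4K^2)\big]^{-1/2},\qquad K:=\frac C{1-\lambda}.
$$

These hypotheses imply (5), because

$$
\omega(1+\gamma\kappa)\le\omega(1+\gamma)(1+2K)\le2\omega\sqrt{(1+\gamma^2)(1+4K^2)}\le\frac2{\sqrt{10}}<\frac23 .
$$

Thus (7) contains the utility bound of [1] for every $c_2$. The $\mathcal O(\cdot)$ there hides the same quantities: $c_2$, $L$, $G$, $\Delta$ and the network constants. Case (a) supplies the privacy claim at $T=T_0$, with $c_2$ independent of $J$ and $n$.

**Remark 2 (An absolute constant).** If $\epsilon\le2\log(1/\delta)$, take $c_2=12$ and $T=\lceil J^2\epsilon/16\rceil$. Then $T\ge T_0$ and case (b) applies. Under (5), privacy and the bound (7) therefore hold together with an absolute $c_2$, at the cost of more rounds.

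## V. A Counterexample

We now show that the privacy claim at the original number of iterations cannot hold with an absolute $c_2$. This section is not used in the proof of Theorem 1.

Fix $c_2>0$ and $\delta<1/2$, and use (6) with $T=\lceil T_0\rceil$. Take $n=2$, $A=\frac12\mathbf 1\mathbf 1^\top$ and no compression. The messages reveal $X^1,\dots,X^T$, and hence $V^1,\dots,V^{T-1}$.

Let every loss in $D'$ be zero. Obtain $D$ by replacing one loss at node 1 with $G[x]_1$, where $[x]_1$ is the first coordinate. Count the rounds $t<T$ in which $[v_1^t]_1>G$. This count is binomial, with success probability $q_J=\Pr[\mathcal N(0,1)>G/\sigma]$ under $D'$ and $q_J+(\frac12-q_J)/J$ under $D$.

As $J\to\infty$, we have $\sigma^2\to G^2/d$, so $q_J\to q:=\Pr[\mathcal N(0,1)>\sqrt d]\le e^{-d/2}$. Standardize the count by its mean and variance under $D'$. By the central limit theorem, it converges to $\mathcal N(0,1)$ under $D'$ and to $\mathcal N(s,1)$ under $D$, where

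$$
s=\frac{\epsilon\,(\frac12-q)}{c_2\sqrt{d\log(1/\delta)\,q(1-q)}}.
$$

Apply Definition 1 to the event that the standardized count exceeds $s$. Privacy for arbitrarily large $J$ would force

$$
\tfrac12\le e^{\epsilon-s^2/2}+\delta .
$$

For each fixed $\epsilon$, this fails when $d$ is large. For each fixed $d$, it also fails when $\epsilon$ is large, although the side condition $\epsilon<c_1T/J^2$ of [1, Proposition 2] then holds for any given $c_1>0$.

Finally, smoothly flattening the linear loss far from the origin makes $f$ bounded below. For each $J$, this changes the probabilities by an arbitrarily small amount, so the violation persists.

## VI. Conclusion

The utility bound of DP-CSGP follows from one scalar inequality for the perturbation of push-sum and the usual descent step. The argument covers the parameters of Zhu et al. under weaker hypotheses. At their number of iterations, privacy requires a calibration constant that depends on the dimension and the budget. For $\epsilon\le2\log(1/\delta)$, a longer run removes this dependence and keeps the utility bound.

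## Appendix

*Proof of Lemma 1.* Define the compression error and the total perturbation by

$$
E^t=\hat X^{t+1}-X^t,\qquad P^t=(A-I)E^t-\eta V^t .
$$

Then (2) reads

$$
W^{t+1}=AX^t+(A-I)E^t,\qquad X^{t+1}=AX^t+P^t. \tag{9}
$$

Set

$$
r=\max_{1\le t\le T}\|E^t\|_{L^2},\qquad p=\gamma r+\eta\sqrt nM .
$$

Both are finite, since each update in (2) preserves square integrability. Since $\|V^t\|_{L^2}\le\sqrt nM$, we have $\|P^t\|_{L^2}\le p$ for $t\le T$.

Let $B_k=A^k-\phi\mathbf 1^\top$ and $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. By (9), $X^t=\sum_{k=0}^{t-2}A^kP^{t-1-k}$. Using $y^{t+1}\bar x^t=A^t\Pi X^t$, $\Pi A^k=\Pi$ and $\mathbf 1^\top\Pi=\mathbf 1^\top$, we get

$$
\begin{aligned}
AX^t-X^t&=\sum_{k=0}^{t-2}(B_{k+1}-B_k)P^{t-1-k},\\
AX^t-y^{t+1}\bar x^t&=\sum_{k=0}^{t-2}(B_{k+1}-B_t\Pi)P^{t-1-k}.
\end{aligned}
$$

By Proposition 1 and $\|\Pi\|_2=1$, the $k$-th coefficient in either sum has spectral norm at most $2C\lambda^k$. Since $\sum_{k\ge0}2C\lambda^k=\kappa-1$, the triangle inequality gives

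$$
\|AX^t-X^t\|_{L^2}\le(\kappa-1)p,\qquad \|AX^t-y^{t+1}\bar x^t\|_{L^2}\le(\kappa-1)p. \tag{10}
$$

The first bound in (10) controls the compression error. We have $E^1=Q(0)=0$, and $E^{t+1}$ is the error made in compressing

$$
X^{t+1}-\hat X^{t+1}=(AX^t-X^t)+P^t-E^t .
$$

Assumption 4 therefore gives $r\le\omega(\kappa p+r)$. Multiplying by $\gamma$ and using $\gamma r\le p$ yields $\gamma r\le\omega(1+\gamma\kappa)p\le\frac23p$. Hence

$$
p\le\tfrac23p+\eta\sqrt nM,\qquad\text{that is,}\qquad p\le3\eta\sqrt nM .
$$

The second bound in (10) controls the consensus error. By (9),

$$
\|W^{t+1}-y^{t+1}\bar x^t\|_{L^2}\le(\kappa-1)p+\gamma r\le\kappa p\le3\kappa\eta\sqrt nM .
$$

Row $i$ of this matrix is $y_i^{t+1}(z_i^{t+1}-\bar x^t)$, and $y_i^{t+1}\ge\beta$. Squaring and dividing by $n\beta^2$ proves the lemma. ∎

## References

[1] Z. Zhu, H. Zhao, Y. Huang, J. T. Zhou, S. Ji, and J. Xu, "DP-CSGP: Differentially private stochastic gradient push with compressed communication," arXiv:2512.13583, 2025.

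[2] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. FOCS*, 2003.

[3] M. Assran, N. Loizou, N. Ballas, and M. Rabbat, "Stochastic gradient push for distributed deep learning," in *Proc. ICML*, 2019.

[4] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," in *Proc. ICML*, 2019.

[5] H. Taheri, A. Mokhtari, H. Hassani, and R. Pedarsani, "Quantized decentralized stochastic learning over directed graphs," in *Proc. ICML*, 2020.

[6] M. T. Toghani and C. A. Uribe, "On arbitrary compression for decentralized consensus and stochastic optimization over directed networks," arXiv:2204.08160, 2022.

[7] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[8] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," in *Proc. NeurIPS*, 2017.

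[9] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang, "Deep learning with differential privacy," in *Proc. ACM CCS*, 2016.

[10] M. Bun, C. Dwork, G. N. Rothblum, and T. Steinke, "Composable and versatile privacy via truncated CDP," in *Proc. STOC*, 2018.

[11] I. Mironov, K. Talwar, and L. Zhang, "Rényi differential privacy of the sampled Gaussian mechanism," arXiv:1908.10530, 2019.

[12] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, pp. 211–227, 1973.

[13] Z. Bu, J. Dong, Q. Long, and W. J. Su, "Deep learning with Gaussian differential privacy," arXiv:1911.11607, 2019.

[14] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," in *Proc. ICML*, 2018.

[15] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," in *Proc. FOCS*, 2014.

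[16] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, vol. 60, no. 3, 2015.
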